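\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathcal T}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\qedwhite}{\hfill\ensuremath{\Box}}

\begin{document}
\title{Sharp Limits on Approximating the Frequency Response\\ of Systems Contractive in a Euclidean Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A contractive system driven by an additive sinusoid settles on a periodic trajectory. Margaliot and Coogan showed that, for a fixed system, this trajectory approaches that of the linearized system as the frequency grows. We ask what can be guaranteed for all systems with $n$ states and a given contraction rate in a Euclidean norm, with no bound on the size of the Jacobian. For the linearization, the worst-case error vanishes at high frequency exactly when $n=1$. For the describing function it vanishes exactly when $n\le2$, and for the best possible LTI response (with a bias) exactly when $n\le3$. We find the order of the error in every case. These orders do not change if any fixed number $N$ of harmonics is retained. For $n\ge4$ the worst-case error of the best approximation tends to $1/(4(N+1))$ times the input-to-state stability bound. We also characterize the waveforms that occur in the high-frequency limit, and prove a root-mean-square error bound for harmonic balance that holds in every dimension and at every frequency.
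\end{abstract}

\section{Introduction}

In a \emph{contractive} system the distance between trajectories decays exponentially~\cite{LS}. Under a periodic excitation, all trajectories therefore converge to a single periodic one~\cite{RBS}. For sinusoidal excitations these periodic trajectories form the nonlinear frequency response of the system~\cite{PWN}. They can rarely be computed in closed form, so one would like to replace them by the sinusoidal responses of linear time-invariant~(LTI) systems.

Margaliot and Coogan~\cite{MC} bounded the error of such a replacement using input-to-state stability. For a contractive system
\begin{equation}\label{eq:sys}
\dot x=f(x)+ab\cos(\omega t),\qquad x\in\R^n,
\end{equation}
they deduced that the error of the linearization is $o(1/\omega)$ as $\omega\to\infty$~\cite[Theorem~5]{MC}. The frequency at which this estimate becomes useful depends on $f$. In a stiff or lightly damped system it may lie far above the contraction rate $\eta$. One may hope that a better chosen LTI system is accurate as soon as $\omega\gg\eta$.

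The classical candidate is the describing function, which is the first-order case of harmonic balance~\cite{GV}. Error bounds for these methods go back to~\cite{Sandberg,Urabe,MB}. The ones known to us require bounds on the slope or the derivatives of the nonlinearity. Recent work introduces measures of distortion for nonlinear frequency responses~\cite{MS}, and computes frequency-dependent gain bounds for a given system~\cite{KTD,PGH}. We know of no earlier determination of the accuracy that follows from contraction alone.

We determine this accuracy for contraction in a Euclidean norm. The table gives the order of the worst peak error over all systems~\eqref{eq:sys} with rate $\eta$, for $\omega\ge\eta$, in units of $a|b|/\eta$:
\begin{equation}\label{eq:table}
\begin{array}{l|cccc}
 & n=1 & n=2 & n=3 & n\ge4\\ \hline
\text{linearization} & \eta/\omega & 1 & 1 & 1\\
\text{harmonic balance of order }N & \eta/\omega & \sqrt{\eta/\omega} & 1 & 1\\
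\text{best approximation with harmonics }0,\dots,N & \eta/\omega & \eta/\omega & \sqrt{\eta/\omega} & 1
\end{array}
\end{equation}
Here $N\ge1$ is fixed, and $N=1$ corresponds to LTI approximations. Each added state defeats one more method. With four states, every LTI response may miss the periodic trajectory by about $a|b|/(8\eta)$, however high the frequency, and the constant $1/8$ is sharp. With three states, harmonic balance may fail even when the true response is arbitrarily close to a sinusoid. The extremal systems depend on $\omega$, so there is no conflict with~\cite{MC}.

Several ingredients are classical. Page~\cite{Page} derived limits on harmonic generation by monotone resistors, and inequality~\eqref{eq:page} below is of his type. The limit sets of \emph{unforced} nonexpansive flows in a Euclidean norm are orbits of linear isometries~\cite{DS,DuS}. Our Lemma~\ref{lem:rigid} is a quantitative counterpart for forced systems. Most of our examples are cascades, like the example from~\cite{PWN} used in~\cite[Example~7]{MC}, and the four-state example imitates a tuned frequency multiplier.

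Section~\ref{sec:pre} defines the three approximations. Section~\ref{sec:upper} states the main theorem and proves the upper bounds in the table. Section~\ref{sec:ex} constructs the extremal systems with at most three states. Section~\ref{sec:mult} treats higher dimensions, and the last section discusses what remains open.

\section{Preliminaries}\label{sec:pre}

In~\eqref{eq:sys}, let $a,\omega>0$ and $b\ne0$. Let $f:\R^n\to\R^n$ be $C^1$, with a Jacobian $J$ that satisfies $\mu_2(J(x))\le-\eta<0$ for all $x$. Here $\mu_2$ is the matrix measure induced by the Euclidean norm $|\cdot|$. Scaled Euclidean norms reduce to this case by a linear change of coordinates.

We measure time in units of $1/\eta$ and the state in units of $a|b|/\eta$. Thus, from now on $\eta=a=|b|=1$, and contraction reads
\begin{equation}\label{eq:mono}
(f(x)-f(y))\cdot(x-y)\le-|x-y|^2\qquad\text{for all }x,y\in\R^n .
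\end{equation}
Let $\mathcal C_n$ be the set of such pairs $(f,b)$. The field $f$ has a unique zero $e$, and the closed unit ball around $e$ is invariant for~\eqref{eq:sys}. Hence these systems satisfy the hypotheses of~\cite[Theorem~5]{MC}. We write $x\cdot y:=\sum_i x_iy_i$, \emph{without} conjugation, also for complex vectors, and $j:=\sqrt{-1}$.

Periodic curves are written as functions of the phase $\theta=\omega t$, and a prime denotes $d/d\theta$. The periodic trajectory $\gamma$ satisfies
\[
\omega\gamma'=f(\gamma)+u,\qquad u(\theta):=b\cos\theta .
\]
Let $\av{h}$ be the mean of $h$ over a period. Set $\|h\|_p:=\av{|h|^p}^{1/p}$, $\|h\|_\infty:=\max|h|$, and $\hat h(k):=\av{he^{-jk\theta}}$. We abbreviate $c_k:=\hat\gamma(k)$.

Fix $N\ge1$. Let $\T_N$ be the space of $\R^n$-valued trigonometric polynomials of degree at most $N$, and let $\Pi_N$ be the Fourier projection onto it. The steady-state output of any stable LTI system driven by $\cos(\omega t)$, plus any constant bias, belongs to $\T_1$. Conversely, every element of $\T_1$ arises in this way. We will use the elementary bounds
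\[
\|(I-\Pi_N)h\|_p\le(2N+2)\|h\|_p,\qquad \|\kappa\|_\infty\le\sqrt{2N+1}\,\|\kappa\|_2\quad(\kappa\in\T_N).
\]

Let $\kappa_{\rm lin}$ be the periodic trajectory of $\dot y=J(e)(y-e)+b\cos(\omega t)$. The \emph{harmonic balance} solution of order $N$ is the curve $\kappa_N\in\T_N$ satisfying
\[
\omega\kappa_N'=\Pi_Nf(\kappa_N)+u .
\]
It exists and is unique, because $\kappa\mapsto\omega\kappa'-\Pi_Nf(\kappa)$ is a continuous, strongly monotone map of $\T_N$ into itself, and such a map is a bijection~\cite{Minty}.

The case $N=1$ is the describing function method. Write $\kappa_1=c+p\cos\theta+q\sin\theta$, and let $A$ be the average of $J(c+s_1p+s_2q)$ over the disc $s_1^2+s_2^2\le1$. By the divergence theorem, $\kappa_1$ is the periodic trajectory of the contractive LTI system $\dot y=A(y-c)+b\cos(\omega t)$.

In our notation, \cite[Corollary~1]{MC} states that every periodic $C^1$ curve $\kappa$ satisfies
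\begin{equation}\label{eq:iss}
\|\gamma-\kappa\|_\infty\le\|\omega\kappa'-f(\kappa)-u\|_\infty .
\end{equation}
Strong monotonicity gives the analogue
\begin{equation}\label{eq:iss2}
\|\kappa_N-\kappa\|_2\le\|\omega\kappa'-\Pi_Nf(\kappa)-u\|_2\qquad(\kappa\in\T_N).
\end{equation}
Taking $\kappa\equiv e$ shows that $\|\gamma-e\|_\infty$, $\|\kappa_{\rm lin}-e\|_\infty$ and $\|\kappa_N-e\|_2$ are at most $1$.

\section{Worst-case approximation errors}\label{sec:upper}

Define, with suprema over $(f,b)\in\mathcal C_n$,
\[
E^{\rm lin}_n(\omega):=\sup\|\gamma-\kappa_{\rm lin}\|_\infty,\quad
E^{\rm hb}_n(\omega):=\sup\|\gamma-\kappa_N\|_\infty,\quad
E^{\rm best}_n(\omega):=\sup\min_{\kappa\in\T_N}\|\gamma-\kappa\|_\infty .
\]

\begin{Theorem}\label{thm:main}
Fix $N\ge1$. For all $n\ge1$ and $\omega\ge1$, the errors $E_n^{\rm lin}$, $E_n^{\rm hb}$ and $E_n^{\rm best}$ are given by the three rows of~\eqref{eq:table}, with $\eta=1$, up to positive factors bounded above and below in terms of $N$ only. Moreover,
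\begin{equation}\label{eq:const}
E^{\rm best}_n(\omega)=\frac1{4(N+1)}+O(1/\omega)\qquad\text{for all }n\ge4 .
\end{equation}
\end{Theorem}

Here and below, constants in $O(\cdot)$ depend only on $N$. The reason for the dimension thresholds is geometric. At high frequency, each large harmonic of $\gamma$ must trace a near-circle, and the circles of different harmonics must be nearly orthogonal. Two of them fit only in dimension four or more.

The entries equal to $1$ in~\eqref{eq:table} are upper bounds by the last sentence of Section~\ref{sec:pre}. This section proves the other upper bounds in the table.

\subsection{Constraints on the harmonics}

For $\alpha,\chi\in\{\gamma,\kappa_N\}$, define
\[
P_\alpha:=\av{u\cdot\alpha}=\re(b\cdot\hat\alpha(1)),\qquad
D_{\alpha\chi}(\theta,\phi):=-\big(f(\alpha(\theta))-f(\chi(\phi))\big)\cdot\big(\alpha(\theta)-\chi(\phi)\big).
\]
Thus $P_\alpha\le|\hat\alpha(1)|$ is the average power supplied by the input. We write $P:=P_\gamma$.

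\begin{Lemma}\label{lem:D}
We have $D_{\alpha\chi}(\theta,\phi)\ge|\alpha(\theta)-\chi(\phi)|^2$, and the mean of $D_{\alpha\chi}$ over both variables is $P_\alpha+P_\chi$. Furthermore, for $k\ge2$,
\begin{align}
0<\|\gamma'\|_2^2&\le P\le|c_1|\le1/2,\label{eq:page}\\
2\omega|\hat\alpha(1)\cdot\hat\alpha(1)|&\le3|\hat\alpha(1)|,\label{eq:11}\\
2\omega|c_k\cdot c_k|&\le P,\label{eq:kk}\\
\big|c_{\pm k}\cdot\big(j\omega(1\pm k)c_1-b/2\big)\big|&\le2P.\label{eq:k1}
\end{align}
\end{Lemma}

\begin{proof}
The first claim is~\eqref{eq:mono}. The equation for $\alpha$ gives $\av{f(\alpha)}=0$ and $\av{f(\alpha)\cdot\alpha}=-P_\alpha$, which yields the mean.

Multiply $\omega\gamma''=J(\gamma)\gamma'+u'$ by $\gamma'$ and average. Since $u''=-u$, we get $\|\gamma'\|_2^2\le\av{u'\cdot\gamma'}=P$. The curve $\gamma$ is not constant, and $2|c_1|^2\le\|\gamma'\|_2^2$. This proves~\eqref{eq:page}.

The Fourier coefficients of the non-negative function $D_{\gamma\gamma}$ are bounded by its mean $2P$. The $k$th coefficient of $f(\gamma)$ is $jk\omega c_k-\hat u(k)$. Therefore
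\begin{equation}\label{eq:kl}
\big|j\omega(k+l)\,c_k\cdot c_l-\hat u(k)\cdot c_l-\hat u(l)\cdot c_k\big|\le2P\qquad(k,l\ne0),
\end{equation}
where $\hat u(\pm1)=b/2$ and all other $\hat u(k)$ vanish. For $k=l=1$ the same calculation applies to $\kappa_N$. The index pairs $(1,1)$, $(k,k)$ and $(\pm k,1)$ give~\eqref{eq:11}, \eqref{eq:kk} and~\eqref{eq:k1}.
\end{proof}

Set $\tilde\gamma:=\gamma-c_0$, $R:=\|\tilde\gamma\|_\infty\le2$, and $\beta:=64R/\omega$. The next lemma shows that $\lfloor n/2\rfloor$ harmonics account for almost all of $\tilde\gamma$ when $\omega$ is large.

\begin{Lemma}\label{lem:rigid}
There is a function $H$ with $\|H\|_\infty\le\beta$ such that
\begin{equation}\label{eq:gram}
\tilde\gamma(\theta)\cdot\tilde\gamma(\phi)=\sum_{k\ne0}|c_k|^2e^{jk(\theta-\phi)}+H(\theta,\phi).
\end{equation}
Let $S$ consist of $\lfloor n/2\rfloor$ indices $k\ge1$ with the largest values of $|c_k|$. Let $\rho$ be obtained from $\tilde\gamma$ by deleting the harmonics $\pm k$, $k\in S$. Then
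\begin{equation}\label{eq:rho}
\|\rho\|_\infty^2\le(n+1)(n+2)\beta,\qquad \|c_k\cdot\rho\|_\infty\le(n+1)\beta\quad(k\in S).
\end{equation}
\end{Lemma}

\begin{proof}
Let $M(\theta,\phi):=|\gamma(\theta)-\gamma(\phi)|^2$. By~\eqref{eq:mono},
\[
\omega\frac{d}{ds}M(\theta+s,\phi+s)\le4R\big(|\cos(\theta+s)|+|\cos(\phi+s)|\big).
\]
The right-hand side has integral $32R$ over a period. Since $M(\theta+s,\phi+s)$ is periodic in $s$, it differs from its average over $s$ by at most $32R/\omega$.

Now apply $I-\Pi_0$ in both variables, where $\Pi_0$ takes the mean. This operation has norm at most $4$, commutes with averaging over $s$, and maps $M$ to $-2\tilde\gamma(\theta)\cdot\tilde\gamma(\phi)$. The average of $\tilde\gamma(\theta+s)\cdot\tilde\gamma(\phi+s)$ is the sum in~\eqref{eq:gram}. This proves~\eqref{eq:gram}.

View the three terms in~\eqref{eq:gram} as kernels of operators on $L^2$ of the circle with normalized measure. The first operator is positive semidefinite, has rank at most $n$, and has trace $\|\tilde\gamma\|_2^2$. The eigenvalues $|c_k|^2$, $k\ne0$, of the second can be listed as $\nu_1=\nu_2\ge\nu_3=\nu_4\ge\cdots$. Their sum is also $\|\tilde\gamma\|_2^2$. The third operator has norm at most $\beta$.

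By the min-max principle, corresponding eigenvalues of the first two operators differ by at most $\beta$. Hence $\nu_{n+1}\le\beta$, and comparing traces gives $\sum_{i>n}\nu_i\le n\beta$. If $n$ is odd then $\nu_n=\nu_{n+1}$. For either parity,
\[
\|\rho\|_2^2=\sum_{i>2|S|}\nu_i\le(n+1)\beta .
\]

Let $Q$ be the operator that deletes the harmonics $\pm k$, $k\in S$. Its norm on $L^\infty$ is at most $n+1$. Applying $Q$ to~\eqref{eq:gram} in both variables and setting $\phi=\theta$ gives $|\rho(\theta)|^2\le\|\rho\|_2^2+(n+1)^2\beta$. Finally, for $k\in S$, take the $k$th coefficient of~\eqref{eq:gram} in $\theta$ and apply $Q$ in $\phi$. The left-hand side becomes $c_k\cdot\rho(\phi)$ and the sum vanishes, which proves the last bound.
\end{proof}

We also need a fact that is special to the plane. Let $v\in\C^2$ be a unit vector. The real symmetric matrix $B:=v\bar v^{\top}+\bar vv^{\top}$ has the same eigenvalues as the Gram matrix of $v,\bar v$, namely $1\pm|v\cdot v|$. Also $x\cdot Bx=2|v\cdot x|^2$ for real $x$. Consequently,
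\begin{equation}\label{eq:plane}
\|B-I\|=|v\cdot v|,\qquad\text{and if }|v\cdot v|\le\tfrac12\text{ then }|v\cdot x|\ge\tfrac12|x|\text{ for all }x\in\R^2 .
\end{equation}

\subsection{Upper bounds for at most three states}

\paragraph{One state.}
Let $\alpha\in\{\gamma,\kappa_N\}$. Multiply the equation for $\alpha$ by $\alpha'$ and average. Since $\av{f(\alpha)\alpha'}=0$, we get $\|\alpha'\|_2\le1/\omega$. Since $\av{f(\alpha)}=0$, the curve $\alpha$ takes the value $e$. Thus $\|\alpha-e\|_\infty\le2\pi/\omega$. The linearized system also belongs to $\mathcal C_1$, so the same bound holds for $\kappa_{\rm lin}$. All three errors are therefore $O(1/\omega)$.

\medskip
For $n\in\{2,3\}$, the set $S$ in Lemma~\ref{lem:rigid} consists of one index $m$. In particular $P\le|c_1|\le|c_m|$. The main issue is the possibility that $m\ge2$, that is, a superharmonic resonance.

\paragraph{Three states: best approximation.}
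If $m=1$ then $\gamma-\rho\in\T_1$, and $\|\rho\|_\infty=O(\omega^{-1/2})$ by~\eqref{eq:rho}.

Suppose that $m\ge2$. The four unit vectors $c_{\pm1}/|c_1|$ and $c_{\pm m}/|c_m|$ in $\C^3$ are linearly dependent. Their Gram matrix is thus not strictly diagonally dominant, so some off-diagonal entry has modulus at least $1/3$. By~\eqref{eq:11}--\eqref{eq:k1}, every such entry has modulus at most $5/(2\omega|c_1|)$. Hence $|c_1|\le15/(2\omega)$. Now~\eqref{eq:page} gives $R\le2\pi\|\gamma'\|_2=O(\omega^{-1/2})$, so the constant $c_0$ is a good enough approximation. We conclude that $E_3^{\rm best}=O(\omega^{-1/2})$.

\paragraph{Two states: best approximation.}
By~\eqref{eq:rho}, $R\le2|c_m|+O(\sqrt{R/\omega})$, and so $R=O(|c_m|+1/\omega)$. If $\omega|c_m|<5$, then $c_0$ approximates $\gamma$ to within $O(1/\omega)$.

Assume that $\omega|c_m|\ge5$, and let $v:=c_m/|c_m|$. By~\eqref{eq:11} or~\eqref{eq:kk}, $|v\cdot v|\le1/2$. Then~\eqref{eq:rho} and~\eqref{eq:plane} give
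\[
\|\rho\|_\infty\le6\beta/|c_m|=O(1/\omega).
\]
It remains to show that $m=1$. Suppose that $m\ge2$, and put $v_+:=v$, $v_-:=\bar v$. By~\eqref{eq:k1},
\[
\Big|v_\pm\cdot c_1-\frac{v_\pm\cdot b}{2j\omega(1\pm m)}\Big|\le\frac{2P}{\omega|c_m|}.
\]
Substitute this in $b\cdot Bc_1=\sum_\pm(b\cdot v_\mp)(v_\pm\cdot c_1)$. The two main terms are $|b\cdot v|^2/(2j\omega(1\pm m))$, and they are purely imaginary. Hence $|\re(b\cdot Bc_1)|\le4P/(\omega|c_m|)$. By~\eqref{eq:plane} and~\eqref{eq:kk},
\[
|b\cdot(I-B)c_1|\le|v\cdot v|\,|c_m|\le\frac{P}{2\omega|c_m|}.
\]
Adding the two bounds gives $P=\re(b\cdot c_1)\le0.9P$, which contradicts $P>0$. Thus $E_2^{\rm best}=O(1/\omega)$. In particular,
\begin{equation}\label{eq:tail2}
\|(I-\Pi_N)\gamma\|_\infty=O(1/\omega)\qquad(n=2).
\end{equation}

\paragraph{Two states: harmonic balance.}
Write $\kappa:=\kappa_N$, and let $\sigma:=(I-\Pi_N)f(\kappa)$ be its residual. Then $\omega(\gamma-\kappa)'=f(\gamma)-f(\kappa)+\sigma$. Multiply by $\gamma-\kappa$ and average. By~\eqref{eq:mono} and~\eqref{eq:tail2},
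\begin{equation}\label{eq:res}
\|\gamma-\kappa\|_2^2\le\av{\sigma\cdot(I-\Pi_N)\gamma}=O(\|\sigma\|_1/\omega).
\end{equation}
Choose $\alpha\in\{\gamma,\kappa\}$ to maximize $s:=|\hat\alpha(1)|$. Then $P_\gamma,P_\kappa\le s$.

Suppose first that $\omega s\ge3$. Take the first Fourier coefficient of $D_{\alpha\kappa}$ in $\theta$, and apply $I-\Pi_N$ in $\phi$. Of the four products in $D_{\alpha\kappa}$, only $\alpha(\theta)\cdot f(\kappa(\phi))$ survives, and it becomes $\hat\alpha(1)\cdot\sigma(\phi)$. Since $D_{\alpha\kappa}$ is non-negative with mean at most $2s$,
\[
\|\hat\alpha(1)\cdot\sigma\|_1\le(2N+2)\,2s .
\]
By~\eqref{eq:11} and~\eqref{eq:plane}, $|\hat\alpha(1)\cdot\sigma|\ge s|\sigma|/2$. Thus $\|\sigma\|_1\le8(N+1)$, and~\eqref{eq:res} gives $\|\gamma-\kappa\|_2^2=O(1/\omega)$.

Suppose next that $\omega s<3$. Averaging the inequality $D_{\gamma\kappa}\ge|\gamma(\theta)-\kappa(\phi)|^2$ gives
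\[
|\av\gamma-\av\kappa|^2+\|\gamma-\av\gamma\|_2^2+\|\kappa-\av\kappa\|_2^2\le2s<6/\omega,
\]
so again $\|\gamma-\kappa\|_2^2=O(1/\omega)$. In both cases,
\[
\|\gamma-\kappa\|_\infty\le\|(I-\Pi_N)\gamma\|_\infty+\sqrt{2N+1}\,\|\gamma-\kappa\|_2=O(\omega^{-1/2}).
\]
This completes the upper bounds in~\eqref{eq:table}.

\section{Extremal systems with at most three states}\label{sec:ex}

Appending a decoupled state $\dot x_{n+1}=-x_{n+1}$ shows that the three errors are non-decreasing in $n$. Also, $E_n^{\rm best}$ is the smallest of them. The five examples below therefore give all the lower bounds in~\eqref{eq:table}, except for its bottom right entry. Throughout, $\omega\ge1$.

\begin{Remark}\label{rem:smooth}
We use globally Lipschitz vector fields that satisfy~\eqref{eq:mono}. Convolution with a smooth, even probability density of small support preserves~\eqref{eq:mono} and changes the field by a uniformly small amount. By~\eqref{eq:iss} and~\eqref{eq:iss2}, applied to the smoothed field, $\gamma$ and $\kappa_N$ change arbitrarily little. If the field is linear near $e$, then $\kappa_{\rm lin}$ does not change. So all our lower bounds hold for $C^\infty$ fields.
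\end{Remark}

We use two building blocks. The first is the cascade
\begin{equation}\label{eq:casc}
\dot\xi=f_1(\xi)+b\cos(\omega t),\qquad\dot\zeta=f_2(\zeta)+h(\xi).
\end{equation}
Suppose that $f_i$ contracts at rate $1+\lambda_i$, with $\lambda_i\ge0$, and that $h$ has Lipschitz constant at most $2\sqrt{\lambda_1\lambda_2}$. Then the cascade satisfies~\eqref{eq:mono}, because $2\sqrt{\lambda_1\lambda_2}\,pq\le\lambda_1p^2+\lambda_2q^2$.

The second is the resonator $\dot z=(j\omega-\lambda)z+\cos(\omega t)$ on $\C=\R^2$. It contracts at rate $\lambda$, and its periodic trajectory is
\begin{equation}\label{eq:Z}
Z_\lambda(\theta)=\frac{e^{j\theta}}{2\lambda}+\frac{e^{-j\theta}}{2(\lambda-2j\omega)} .
\end{equation}

\begin{Example}[One state]\label{ex:one}
For $K>0$ let $g_K(x):=-2x+K\max\{-x,0\}$. Let $X_K$ be the periodic solution of $X'=g_K(X)+\cos\theta$, and let $Y_K$ be the harmonic balance solution of order $N$ of this equation. We claim that there are $K$ and a $1$-Lipschitz function $h:\R\to\R$, depending only on $N$, such that
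\begin{equation}\label{eq:h}
\av{h(X_K)}\ne\av{h(Y_K)} .
\end{equation}

Evaluating the equation at the extrema of $X_K$ gives $-1/K\le X_K\le1/2$. Since $g_K(x)\ge-2x$, comparison with the linear equation gives $\max X_K\ge1/\sqrt5$. On $[\pi/2,3\pi/2]$ we have $X_K'<\cos\theta\le0$ wherever $X_K>0$. If $X_K(\theta)>0$ for some $\theta\in[\pi,3\pi/2]$, then $X_K$ is positive on all of $[\pi/2,\theta]$. This gives $X_K(\theta)\le\frac12+\sin\theta-1<0$, a contradiction. Thus $|X_K|\le1/K$ on a quarter of the period.

If the claim fails, then $X_K$ and $Y_K$ have the same distribution of values for every $K$. The $Y_K$ are then bounded, so they converge to some $Y\in\T_N$ along a sequence $K\to\infty$. The limit vanishes on a set of positive measure, and $\max Y\ge1/\sqrt5$. This is impossible for a trigonometric polynomial, so the claim holds.

Fix such $K$ and $h$. Then $X_K\notin\T_N$, since otherwise $Y_K=X_K$. The system
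\begin{equation}\label{eq:scalar}
\dot x_1=g_K(\omega x_1)+\cos(\omega t)
\end{equation}
contracts at rate $2\omega\ge1+\omega$, and its periodic trajectory is $X_K/\omega$. Hence $E_1^{\rm best}(\omega)$ is at least $\omega^{-1}$ times the positive distance from $X_K$ to $\T_N$.\qedwhite
\end{Example}

\begin{Example}[Two states: linearization]
Let $\delta>0$, and let $\proj$ be the nearest-point projection of $\C$ onto the disc $|z|\le\delta^2$. Projections onto convex sets are monotone, so
\[
f(z):=(j\omega-1)z-\delta^{-1}\proj(z)
\]
satisfies~\eqref{eq:mono}. Take $b=1$. The last term has modulus at most $\delta$, so $\|\gamma-Z_1\|_\infty\le\delta$ by~\eqref{eq:iss}. On the other hand, $\kappa_{\rm lin}=Z_{1+1/\delta}$ has modulus at most $\delta$. Since $\|Z_1\|_\infty\ge1/2$, letting $\delta\to0$ gives $E_2^{\rm lin}(\omega)\ge1/2$.\qedwhite
\end{Example}

\begin{Example}[Two states: harmonic balance]
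Append to~\eqref{eq:scalar} the equation
\[
\dot x_2=-2x_2+2\omega^{-1/2}h(\omega x_1),
\]
with $h$ as in~\eqref{eq:h}. This is a cascade~\eqref{eq:casc} with $\lambda_1=\omega$ and $\lambda_2=1$. The first coordinates of $\gamma$ and $\kappa_N$ are $X_K/\omega$ and $Y_K/\omega$. The means of their second coordinates are therefore $\omega^{-1/2}\av{h(X_K)}$ and $\omega^{-1/2}\av{h(Y_K)}$. Thus
\[
E_2^{\rm hb}(\omega)\ge|\av{h(X_K)}-\av{h(Y_K)}|\,\omega^{-1/2},
\]
and the coefficient is positive by~\eqref{eq:h}.\qedwhite
\end{Example}

\begin{Example}[Three states: best approximation]
On $\C\times\R$ consider
\[
\dot z=(j\omega-2)z+\cos(\omega t),\qquad \dot w=-(1+\omega)w+2\sqrt\omega\,|\re z| .
\]
This is a cascade with $\lambda_1=1$ and $\lambda_2=\omega$. By~\eqref{eq:Z}, $\re Z_2$ is a zero-mean sinusoid of amplitude at least $1/4$. The Fourier coefficient of $|\cos\theta|$ of index $2N$ has modulus $2/(\pi(4N^2-1))$. Along the periodic trajectory we thus have
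\[
|\hat w(2N)|\ge\frac{\sqrt\omega}{\pi(4N^2-1)\,|1+\omega+2jN\omega|}\ge\frac{\omega^{-1/2}}{\pi(4N^2-1)(2N+2)} .
\]
This harmonic is absent from $\T_N$, so the right-hand side is a lower bound for $E_3^{\rm best}(\omega)$.\qedwhite
\end{Example}

Harmonic balance is usually justified by the assumption that the true response is almost sinusoidal. The next example shows that this is not enough, even under contraction. We bend an elliptic trajectory slightly out of its plane, and place stiff walls around its convex hull.

\begin{Example}[Three states: harmonic balance]
Let $k:=N+1$, let $\Gamma(\theta):=(e^{j\theta},\cos k\theta)\in\C\times\R$, and let $C_0$ be the convex hull of this curve. Define
\[
d_N:=\min\big\{\|\xi-e^{j\theta}\|_\infty:\ (\xi,\zeta)\in\T_N\text{ takes values in }C_0\big\}.
\]
The minimum is over a non-empty compact set. By strict convexity of the disc, the only point of $C_0$ with first coordinate $e^{j\theta}$ is $\Gamma(\theta)$. Since $\Gamma\notin\T_N$, it follows that $d_N>0$.

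The curve $Z_2$ is the image of $e^{j\theta}$ under the real-linear map $L\xi:=\xi/4+\bar\xi/(4-4j\omega)$. For $\omega\ge1$ we have $|L\xi|\ge|\xi|/14$, so $Z_2$ is a non-degenerate ellipse. Choose a smooth, compactly supported $h:\C\to\R$ with $h(0)=0$ and
\[
h(Z_2(\theta))=2\cos k\theta-k\omega\sin k\theta .
\]
For all small $\delta>0$, the cascade
\[
\dot z=(j\omega-2)z+\cos(\omega t),\qquad\dot w=-2w+\delta h(z)
\]
satisfies~\eqref{eq:mono}. Call its unforced vector field $f_0$. Its periodic trajectory is $\gamma=(Z_2,\delta\cos k\theta)$, which is within $\delta$ of a sinusoid. The convex hull $C$ of $\gamma$ is the image of $C_0$ under $(\xi,\zeta)\mapsto(L\xi,\delta\zeta)$. It contains $\av\gamma=0$. By the definition of $d_N$, every element of $\T_N$ with values in $C$ is at peak distance at least $d_N/14$ from $\gamma$.

For $K>0$ let $f_K(x):=f_0(x)-K(x-\proj_Cx)$. The map $I-\proj_C$ is monotone and vanishes on $C$. So $f_K$ satisfies~\eqref{eq:mono} and has the same periodic trajectory $\gamma$. Let $\kappa^K$ be its harmonic balance solution of order $N$. Since $0\in C$, we have $(x-\proj_Cx)\cdot x\ge\dist(x,C)^2$. Multiplying the equation for $\kappa^K$ by $\kappa^K$ and averaging gives
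\[
\|\kappa^K\|_2^2+K\av{\dist(\kappa^K,C)^2}\le\|\kappa^K\|_2 .
\]
Thus the $\kappa^K$ are bounded, and every limit point as $K\to\infty$ takes values in $C$. We conclude that $E_3^{\rm hb}(\omega)\ge d_N/14$. The bound does not depend on $\delta$.\qedwhite
\end{Example}

\section{Contractive systems as frequency multipliers}\label{sec:mult}

We now describe, in every dimension, the waveforms that survive at high frequency.

\begin{Theorem}\label{thm:limit}
Fix $n\ge1$, and let $\Gamma$ be a continuous $2\pi$-periodic curve in $\R^n$. The following are equivalent.
\begin{enumerate}
\item[(a)] There are systems in $\mathcal C_n$ and frequencies $\omega_i\to\infty$ whose periodic trajectories $\gamma_i$ satisfy $\gamma_i-\av{\gamma_i}\to\Gamma$ uniformly.
\item[(b)] There are a set $S$ of at most $n/2$ positive integers, numbers $r_k>0$, and an orthonormal family $\{p_k,q_k\}_{k\in S}$ such that
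\begin{equation}\label{eq:helix}
\Gamma(\theta)=\sum_{k\in S}r_k(p_k\cos k\theta+q_k\sin k\theta),\qquad\sum_{k\in S}k^2r_k^2\le\frac{r_1}2,
\end{equation}
where $r_1:=0$ if $1\notin S$.
\end{enumerate}
\end{Theorem}

The inequality in~\eqref{eq:helix} says that the fundamental must be present to supply the other harmonics with power. The theorem shows that it is the only constraint on their amplitudes.

\begin{proof}
Assume (a). Dividing~\eqref{eq:kl} by $\omega_i$ and passing to the limit gives $\hat\Gamma(k)\cdot\hat\Gamma(l)=0$ whenever $k,l,k+l\ne0$. So the real and imaginary parts of the vectors $\hat\Gamma(k)$, $k\ge1$, are mutually orthogonal, and the two parts of each vector have equal length. Each non-zero coefficient can thus be written as $\hat\Gamma(k)=r_k(p_k-jq_k)/2$, with an orthonormal family $\{p_k,q_k\}$. This family has at most $n$ members. By~\eqref{eq:page}, each $\gamma_i$ satisfies $\sum_{k\in\mathbb Z} k^2|c_k|^2\le P\le|\re c_1|$. Fatou's lemma gives the inequality in~\eqref{eq:helix}.

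Assume (b). If $S$ is empty, take $f(x)=-x$. Otherwise $1\in S$, and $\lambda:=1/(2r_1)\ge1$. On $\C^S$ consider
\begin{equation}\label{eq:mult}
\begin{aligned}
\dot z_1&=(j\omega-\lambda)z_1+\cos(\omega t),\\
\dot z_k&=(jk\omega-2)z_k+\frac{2r_k}{r_1}\,\frac{z_1^k}{|z_1|^{k-1}},\qquad k\in S\setminus\{1\}.
\end{aligned}
\end{equation}
The map $z\mapsto z^k/|z|^{k-1}$, extended by zero at the origin, is $k$-Lipschitz. By~\eqref{eq:helix}, the squared Lipschitz constant of the coupling is at most
\[
\frac4{r_1^2}\sum_{k\in S\setminus\{1\}}k^2r_k^2\le4(\lambda-1).
\]
Hence~\eqref{eq:mult} is a cascade~\eqref{eq:casc} with $\lambda_1=\lambda-1$ and $\lambda_2=1$.

If $z_1$ is replaced by $r_1e^{j\theta}$, then $r_ke^{jk\theta}$ solves the equation for $z_k$. That equation contracts at rate $2$. By~\eqref{eq:Z}, the periodic trajectory therefore satisfies
\begin{equation}\label{eq:close}
\|z_k-r_ke^{jk\theta}\|_\infty\le\frac{kr_k}{4r_1\omega}\qquad(k\in S).
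\end{equation}
To obtain (a), append decoupled states, rotate the coordinates so that the $k$th plane has basis $p_k,q_k$, and smooth the field as in Remark~\ref{rem:smooth}.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{thm:main}]
In~\eqref{eq:mult}, take $S=\{1,N+1\}$, $r_1=1/4$ and $r_{N+1}=1/(4(N+1))$. This system has four real states. Since $e^{j(N+1)\theta}$ is orthogonal to all lower harmonics, \eqref{eq:close} gives
\begin{equation}\label{eq:low4}
\|\gamma-\kappa\|_\infty\ge\|\gamma-\kappa\|_2\ge\frac1{4(N+1)}-\frac1{4\omega}\qquad\text{for all }\kappa\in\T_N .
\end{equation}

For the matching upper bound, take any system in $\mathcal C_n$ and let $\tau:=(I-\Pi_N)\gamma$. By~\eqref{eq:page} and~\eqref{eq:11},
\[
4P^2\le4|\re c_1|^2=2|c_1|^2+2\re(c_1\cdot c_1)\le2|c_1|^2+\frac3{2\omega}.
\]
Using~\eqref{eq:page} again,
\[
(N+1)^2\|\tau\|_2^2\le P-2|c_1|^2\le P-4P^2+\frac3{2\omega}\le\frac1{16}+\frac3{2\omega}.
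\]
Applying $I-\Pi_N$ to~\eqref{eq:gram} in both variables gives $\|\tau\|_\infty^2\le\|\tau\|_2^2+(2N+2)^2\beta$, and $\beta\le128/\omega$. This proves~\eqref{eq:const}.

The lower bound for the bottom right entry of~\eqref{eq:table} follows from~\eqref{eq:low4} when $\omega\ge2(N+1)$, and from Example~\ref{ex:one} for the remaining $\omega\ge1$.
\end{proof}

Thus, in dimension four or more, raising the frequency does not make a fixed number of harmonics sufficient. Our last result shows that raising $N$ does help, uniformly over the whole class.

\begin{Theorem}\label{thm:hb}
For all $n,N\ge1$, all $\omega>0$ and all $(f,b)\in\mathcal C_n$,
\[
\|\gamma-\kappa_N\|_2\le\sin\frac{\pi}{2(N+2)} .
\]
\end{Theorem}

By~\eqref{eq:low4}, no rule for choosing an element of $\T_N$ improves this uniform bound by more than a factor $2\pi$. The proof combines the doubling of variables used by Kuznetsov~\cite{Kuz} for conservation laws with the Fej\'er--Korovkin kernel~\cite{Kor}.

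\begin{proof}
Let $a_l:=\sin\frac{(l+1)\pi}{N+2}$, and let $F(\theta)$ be the multiple of $|\sum_{l=0}^Na_le^{jl\theta}|^2$ with mean $1$. Then $F$ is even, non-negative and of degree $N$, and $0\le\hat F(k)\le1$. The relations $a_{l-1}+a_{l+1}=2a_l\cos\frac\pi{N+2}$ and $a_{-1}=a_{N+1}=0$ give $\hat F(1)=\cos\frac\pi{N+2}$. Write $[h]$ for the mean of $F(\theta-\phi)h(\theta,\phi)$ over both variables.

Let $\Delta:=\gamma(\theta)-\kappa_N(\phi)$, $U:=u(\theta)-u(\phi)$, and $\sigma:=(I-\Pi_N)f(\kappa_N)$. Then
\[
\omega(\partial_\theta+\partial_\phi)\Delta=f(\gamma(\theta))-f(\kappa_N(\phi))+\sigma(\phi)+U .
\]
Multiply by $\Delta$ and apply $[\,\cdot\,]$. The left-hand side gives zero. So does the residual $\sigma$, because averaging $F(\theta-\phi)\Delta$ over $\theta$ produces an element of $\T_N$. By~\eqref{eq:mono} we obtain $[|\Delta|^2]\le[U\cdot\Delta]$, that is,
\[
[\,|2\Delta-U|^2\,]\le[\,|U|^2\,]=1-\hat F(1).
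\]
Now $2\Delta-U=p(\theta)-q(\phi)$, with $p:=2\gamma-u$ and $q:=2\kappa_N-u$. By Parseval's identity, the left-hand side equals
\[
\sum_k\Big(\frac{1+\hat F(k)}2|\hat p(k)-\hat q(k)|^2+\frac{1-\hat F(k)}2|\hat p(k)+\hat q(k)|^2\Big)\ge\frac12\|p-q\|_2^2=2\|\gamma-\kappa_N\|_2^2 .
\]
The half-angle formula completes the proof.
\end{proof}

\section{Discussion}

For additive sinusoidal inputs and Euclidean norms, Theorem~\ref{thm:main} shows how far the high-frequency approximation in~\cite{MC} can be made independent of the vector field. In the original units and for $\omega\ge\eta$, the periodic trajectory is within $O(a|b|/\omega)$ of a biased sinusoid when $n\le2$, and within $O(a|b|/\sqrt{\eta\omega})$ when $n=3$. Neither order can be improved. For $n\ge4$, a bound that decays with frequency must use more information than the contraction rate and the size of the input.

The thresholds depend on the norm. For example, the system
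\[
\dot z=(j\omega-1)z+\cos(\omega t),\qquad\dot w=-(K+1)w+K|\re z|
\]
contracts at rate $1$ in the norm $\max\{|z|,|w|\}$ on $\C\times\R$. As $K\to\infty$, the last coordinate of its periodic trajectory approaches $|\re Z_1|$. So in this norm three states already produce distortion of order one. Finding the analogue of~\eqref{eq:table} for a general norm is a natural problem.

Two questions remain in the Euclidean case. We have not determined the sharp constants for $n\le3$. We also do not know whether the $O(1/N)$ bound of Theorem~\ref{thm:hb} holds for the peak error.

\end{document}
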